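\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Polynomial-Time Verification of Weakly Noisy Interruptible Circuits by a Constant-Depth Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yan, Jiang and Yu showed that a noiseless circuit over a finite gate set can be reconstructed efficiently if it can be stopped after any layer. Their verifier must run the inverse circuit flawlessly, so it is as powerful as the device it tests. We show that noisy circuits with arbitrary gates can be verified with no inverse and no classical simulation. Our verifier prepares Bell pairs and makes one layer of exact few-qubit measurements across runs stopped at consecutive layers. Consider an $n$-qubit circuit of any depth $d$ whose gates are fixed channels, each within $p$ of a unitary that is within $\theta$ of a given specification, and let $\lambda=ndp$. If $p\le\theta$ and $n\theta^2(\lambda+\ln(n/\epsilon))$ is below an absolute constant, we learn every gate to diamond distance $\epsilon$ in time $\poly(n,d,1/\epsilon,e^{\lambda})$. A three-copy test then certifies a lower bound on the output fidelity. The test is sound against arbitrary devices, even if they entangle their runs. For polynomial-depth devices with independent gate failures and $\lambda=O(\log n)$, it certifies the probability that no gate fails, which may be polynomially small. If the device can be stopped at any time, no specification is needed, and a Lipschitz time-dependent local Lindbladian can be learned at arbitrarily late times. The factor $e^{\Theta(\lambda)}$ is unavoidable at depth above a constant times $\log n$. For verifiers that treat the earlier layers as a black box, as ours does, joint access to two runs is necessary, and the tolerance $\theta\approx n^{-1/2}$ is optimal under learning with errors.
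\end{abstract}

\section{Introduction}
Quantum processors now run circuits that are believed to be too large to simulate~\cite{arute}. Their gates come from a continuum, and a run is free of errors only with small probability. Anyone who relies on such a device faces the following question.

\textit{Can we find out what each gate does in the middle of the computation, and certify the final state, without owning a second quantum computer?}

Testing the gates in isolation does not answer it, since a gate may act differently in context. Li, Yan, Jiang and Yu~\cite{lyjy} proposed to use the fact that hardware can be interrupted. Once the first $k-1$ layers are known, their verifier applies the inverse of these layers and runs the device up to layer $k$. What remains is a single layer, which local tomography identifies.

This method assumes a finite gate set and no noise, and~\cite{lyjy} leaves both extensions open. It also asks the verifier to execute a circuit as deep as the one under test. That requirement looks hard to drop. After a scrambling circuit, every small set of qubits is almost maximally mixed both before and after the next layer, so local tomography sees nothing.

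\textit{Can we examine one layer without undoing, simulating or even knowing the layers before it?}

We show that we can. Two copies of a unitary commute with the exchange of the copies, however complicated the unitary is. The exchange is also a product over qubits, so it can be measured in constant depth. If we stop two runs one layer apart, the symmetry is broken by that layer alone. The layer thus becomes visible at any depth, and errors made in learning earlier layers play no role.

Three difficulties remain. Noise in the earlier layers distorts the signal, so we must solve a nonconvex fitting problem in an unknown and badly conditioned norm. A dishonest device may entangle its runs, which invalidates the usual reading of a swap test. Finally, a layer far from our initial guess gives an exponentially small signal. We overcome the first two difficulties and show that the third is a cryptographic barrier.

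\subsection*{Key Contribution}
The verifier's own operations are assumed exact throughout. We write $\lambda$ for the total incoherent noise.
\begin{itemize}
\item \emph{Tomography of every gate in context} (Theorem~\ref{thm:learn}). Suppose that runs are independent, noise acts gate by gate, and each gate is within about $1/\sqrt{n\log n}$ of a given specification. A constant-depth verifier then learns all gates of a circuit of any depth, in polynomial time when $\lambda=O(\log n)$.
\item \emph{A fidelity certificate that does not trust the device} (Theorem~\ref{thm:cert}, Corollary~\ref{cor:fid}). Soundness holds for arbitrary behavior. At polynomial depth and $\lambda=O(\log n)$, an honest device with independent gate failures obtains a certificate for its full no-failure probability.
\item \emph{Reconstruction without a specification} (Theorem~\ref{thm:lind}, Corollary~\ref{cor:inv}). With a fine clock, we learn any Lipschitz time-dependent local Lindbladian. The number of runs depends on the elapsed time only through $\lambda$. With stops between layers only, a known layout and a trusted inverse, we learn arbitrary unknown gates under noise $\lambda=O(\log n)$. This treats the continuous-gate and noise questions of~\cite{lyjy} together.
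\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). Above logarithmic depth, every learner needs $e^{\Omega(\lambda)}$ runs. If the earlier layers are a black box, measuring one run at a time takes $2^{\Omega(n)}$ runs, and a tolerance of $n^{-1/2+\alpha}$ is as hard as learning with errors (LWE).
\end{itemize}

\section{Circuit Reconstruction}
\label{sec:recon}

\subsection{Noisy Layered Interruptible Circuits}
\paragraph{Norms}
Let $D=2^n$. We view a linear map on $n$-qubit operators as a $D^2\times D^2$ matrix, and put
\[
\langle\m X,\m Y\rangle=D^{-2}\operatorname{Tr}(\m X^\dagger\m Y).
\]
We write $\|\cdot\|_r$ for the Schatten norms under this normalized trace, and $\|\cdot\|$ for the largest singular value. A channel has $\|\m A\|_2\le1$, because $\|\m A\|_2^2$ is the purity of its Choi state. Hermiticity-preserving maps are real matrices in the Pauli basis.

For Pauli strings $P,Q$, the maps $\m S_{P,Q}(Z)=PZQ$ form an orthonormal basis. Write $\m X=\sum\chi_{P,Q}(\m X)\m S_{P,Q}$ and
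\[
|\m X|=\textstyle\sum_{P,Q}|\chi_{P,Q}(\m X)|.
\]
This norm is submultiplicative and bounds both $\|\m X\|$ and the diamond norm $\|\m X\|_\diamond$. On one or two qubits, $|\m X|\le16\|\m X\|_2$. A \emph{Hamiltonian generator} is a map $\m H=-i[H,\cdot]$ with $H$ Hermitian. It is anti-Hermitian and traceless.

\paragraph{Noisy layers}
A \emph{specification} gives, for each of $d$ layers, a partition of the qubits into blocks $s$ of size at most two and a unitary channel $\m U_s$ on each block. The partitions and gates are arbitrary. The device implements layer $k$ as
\[
\m M_k=\m N\m U,\qquad \m U=\textstyle\bigotimes_s\m U_s,\quad\m N=\bigotimes_s\m N_s,
\]
where the error channels $\m N_s$ are unknown and may differ at every position. A gate is \emph{$(\theta,p)$-accurate} if
\begin{equation}\label{eq:acc}
|\m N_s-e^{\m H_s}|\le p,\qquad|\m H_s|\le\theta
\end{equation}
for some Hamiltonian generator $\m H_s$. Thus $\theta$ bounds the miscalibration and $p$ the remaining noise. We put $\lambda=ndp$.

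\paragraph{Interruptions and the verifier}
A \emph{run} applies a prefix $\m A_k=\m M_k\cdots\m M_1$ of our choice to $n$ qubits. Runs are independent, except in the soundness statements of Section~\ref{sec:cert}.

In one \emph{experiment}, a \emph{constant-depth verifier} prepares a product of one- and two-qubit states and sends it through the device. It then measures disjoint groups of at most six qubits, in a way fixed before the experiment. A group may contain qubits from up to three runs, which requires parallel devices or a quantum memory. Between experiments the verifier computes classically. We ignore the numerical precision of constant-size computations.

\subsection{Compare Two Runs}
Fix a partition. Suppose that a map is given as a tensor product over blocks, each factor being a linear combination of maps $Z\mapsto EZF$ with $E,F$ unitary. Its \emph{weight} is the product over blocks of the $\ell_1$ norms of the coefficients. Weight is submultiplicative, is unchanged by adjoints, and bounds $\|\cdot\|$ and $\|\cdot\|_\diamond$.

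\begin{lemma}[Exchange test]\label{lm:exch}
Let $\m A,\m B$ be channels, and let $\m X,\m Y$ have weight at most $w$. One experiment, using each channel once, yields a random number of modulus at most $w^2$ with mean $\langle\m X\m B,\m Y\m A\rangle$.
\end{lemma}
\begin{proof}
The mean equals $\langle\m B,\m X^\dagger\m Y\m A\rangle$. By sampling one term in each block, it suffices to treat $\m X^\dagger\m Y(Z)=EZF$, where $E,F$ are products of block unitaries.

Let $S=D^{-1}\sum_R R\otimes R$ exchange two registers, where $R$ ranges over Pauli strings. Prepare each pair of corresponding qubits in a uniformly random Bell state. Let $\beta$ be the resulting state, and let $b=\pm1$ be $-1$ to the number of singlets. Then $\E[b\beta]=S/D^2$.

Apply $\m A\otimes\m B$. The unitary $O=(F\otimes I)S(E\otimes I)$ is a product of unitaries on at most four qubits. Measure each factor in its eigenbasis, and output $b$ times the product of the eigenvalues. Since $\tr[O(Z\otimes Z')]=\tr(EZFZ')$, the mean is
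\[
D^{-3}\textstyle\sum_R\tr\big(E\m A(R)F\m B(R)\big)=\langle\m B,\m X^\dagger\m Y\m A\rangle.\qedhere
\]
\end{proof}

\subsection{Reconstruct One Layer Behind an Unknown Circuit}
\label{sec:single}
Fix $k$ and put $\m A=\m U\m A_{k-1}$, so that $\m A_k=\m N\m A$. For a candidate $\m X=\bigotimes_s\m X_s$, consider the loss
\begin{equation}\label{eq:loss}
f(\m X)=\|(\m X-\m N)\m A\|_2^2 .
\end{equation}
The layer $\m U$ has weight one, so Lemma~\ref{lm:exch} estimates $f$ and its gradient. If $\m A$ is unitary, it cancels from~\eqref{eq:loss}. Otherwise it distorts the norm, and we measure the distortion by a number
\begin{equation}\label{eq:kappa}
\kappa\ge\max(\|\m A_{k-1}\|,\|\m A_{k-1}^{-1}\|).
\end{equation}

The loss is not convex, and its curvature may vary by a power of $\kappa$. We minimize it over the product $\m C$ of the convex sets
\[
\m C_s=\{\id+\m H+\m K:\ |\m H|\le\theta,\ |\m K|\le p+30\theta^2\},
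\]
where $\m H$ is a Hamiltonian generator and $\m K$ preserves Hermiticity. The slack $30\theta^2$ ensures that at every point of $\m C$, the direction given by the logarithm of the residual is feasible. We will see that this direction reduces the loss however the norm is distorted.

For $\m X,\m Y\in\m C$, let $f'(\m X;\m Y)$ be the derivative at $u=0$ of $f\big(\bigotimes_s((1-u)\m X_s+u\m Y_s)\big)$. Then
\begin{align}
f'(\m X;\m Y)&=\textstyle\sum_{s,P,Q}\chi_{P,Q}(\m Y_s-\m X_s)\,g_{s,P,Q},\label{eq:dir}\\
g_{s,P,Q}&=2\langle\m X\m A-\m A_k,\ \m X^{s,P,Q}\m A\rangle,\notag
\end{align}
where $\m X^{s,P,Q}$ is $\m X$ with the factor $\m X_s$ replaced by $\m S_{P,Q}$.

\subsection{Reconstruct Multi-Layer Circuits}
By~\eqref{eq:acc}, the singular values of each gate lie in $[1-p,1+p]$. For $p\le1/2$ we may therefore take $\kappa=e^{2\lambda}$ for every layer. Miscalibration does not contribute to $\kappa$, even if it makes the overall fidelity exponentially small. The layers are learned independently of each other, so estimation errors do not accumulate.

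\section{Verification Algorithm}
\label{sec:alg}

\subsection{Learning Every Gate}
\begin{theorem}[Tomography of every gate in context]\label{thm:learn}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon,\delta\le1/2$. Suppose that every gate is $(\theta,p)$-accurate for a given specification, where $p\le\theta$ and
\[
n\theta^2\big(\lambda+\ln(n/\epsilon)\big)\le c .
\]
With probability $1-\delta$, a constant-depth verifier finds channels $\hat{\m N}_s$ with $|\hat{\m N}_s-\m N_s|\le\epsilon$ for all gates. In particular, it learns each gate to diamond distance $\epsilon$. The number of runs and the classical time are
\[
d\cdot\poly(n,1/\epsilon,e^{\lambda})\cdot\log(d/\delta).
\]
\end{theorem}

Theorem~\ref{thm:learn} follows by applying Lemma~\ref{lm:layer} to each layer, with $\kappa=e^{2\lambda}$, failure probability $\delta/d$ and $c=c_0/3$.

\begin{lemma}[\textsc{LearnLayer} is efficient]\label{lm:layer}
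There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon,\delta\le1/2$, and let $\m A_{k-1}$ be any channel satisfying~\eqref{eq:kappa}. Suppose that the gates of layer $k$ are $(\theta,p)$-accurate, with $p\le\theta$ and
\[
n\theta^2\big(np+\ln(n\kappa/\epsilon)\big)\le c_0 .
\]
With probability $1-\delta$, Algorithm~\ref{alg:layer} returns channels with $|\hat{\m N}_s-\m N_s|\le\epsilon$. It uses only $\m A_{k-1}$ and $\m A_k$. Its runs and time are $\poly(n,\kappa,e^{np},1/\epsilon)\log(1/\delta)$.
\end{lemma}

The algorithm is the Frank--Wolfe method~\cite{fw} with parameters
\begin{gather*}
G=e^{2np+1},\qquad\xi=\Big(\frac{\epsilon}{200G\kappa}\Big)^2,\qquad\eta=\frac{\xi}{12n^2G^3},\\
T=\big\lceil(2G/\eta)\ln(4G^2/\xi)\big\rceil .
\end{gather*}
It normalizes its output by $t(\m X_s)=\tr\m X_s(I)/\tr I$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{LearnLayer}{$\m A_{k-1},\m A_k,\m U$}
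\State $\m X_s\gets\id$ for all $s$
\For{$T$ steps}
\State Estimate all $g_{s,P,Q}$ within $\xi/(8nG)$
\State Choose $\m Y\in\m C$ minimizing the real part of the estimate of~\eqref{eq:dir}, block by block
\State $\m X_s\gets(1-\eta)\m X_s+\eta\m Y_s$ for all $s$
\EndFor
\State\Return the channels nearest to $\m X_s/t(\m X_s)$ in $|\cdot|$
\EndProcedure
\end{algorithmic}
\caption{\textsc{LearnLayer}: one layer behind an unknown circuit.}
\label{alg:layer}
\end{algorithm}

Put $r=\lceil2\log_2(2nG^2\kappa/\sqrt\xi)\rceil$. Then $r>2$ and $r=O(np+\ln(n\kappa/\epsilon))$, so we can choose $c_0$ to guarantee
\begin{equation}\label{eq:small}
n\theta^2r\le10^{-6}.
\end{equation}
We use three consequences. First, $|e^{\m H}-\id-\m H|\le\theta^2$ whenever $|\m H|\le\theta$, so $\m N_s\in\m C_s$. Second, every $\m X_s\in\m C_s$ has $|\m X_s-\id|\le2.3\theta$. Third, $\m X_s$ is within $p+31\theta^2$ of the unitary channel $e^{\m H}$. Hence any product of factors of $\m X\in\m C$ has weight, and so norm, at most $G$.

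\begin{lemma}[The loss has no false minima]\label{lm:dom}
Under the hypotheses of Lemma~\ref{lm:layer}, for every $\m X\in\m C$ there is $\m Y\in\m C$ with
\[
f'(\m X;\m Y)\le-\big(f(\m X)-\xi\big)/(2G).
\]
\end{lemma}
\begin{proof}
If $f(\m X)\le\xi$, take $\m Y=\m X$. Assume from now on that $f(\m X)>\xi$.

\emph{A feasible direction.} Put $\m R_s=\m N_s\m X_s^{-1}$. Then $|\m R_s-\id|\le4.6\theta/(1-2.3\theta)\le5\theta$. The power series $\m L_s=\log\m R_s$ preserves Hermiticity and satisfies
\[
|\m L_s-(\m R_s-\id)|\le25\theta^2,\qquad|\m L_s|\le6\theta .
\]
Define
\[
\m Y_s=\m X_s+\m L_s\m X_s=\m N_s+(\m L_s-\m R_s+\id)\m X_s .
\]
Then $|\m Y_s-\m N_s|\le26\theta^2$. Since $|\m N_s-\id-\m H_s|\le p+\theta^2$, we have $\m Y_s\in\m C_s$.

Let $\m L=\sum_s\m L_s$ and $\m V=\m L\m X\m A$. The summands of $\m L$ commute, so $\m N=e^{\m L}\m X$. With $\phi(z)=\int_0^1e^{uz}du$ we get $(\m N-\m X)\m A=\phi(\m L)\m V$. Therefore
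\begin{equation}\label{eq:ff}
f(\m X)=\|\phi(\m L)\m V\|_2^2,\quad f'(\m X;\m Y)=-2\langle\phi(\m L)\m V,\m V\rangle .
\end{equation}

\emph{$\phi(\m L)$ is nearly a scalar.} Write $\m L=b\,\id+\m Z$, where $b$ is real and $\m Z=\sum_s\m Z_s$ has traceless summands with $|\m Z_s|\le6\theta$. The map $\m L_s=(\m Y_s-\m X_s)\m X_s^{-1}$ is within $12\theta^2$ of $\m Y_s-\m X_s$, and Hamiltonian generators are traceless. Hence $|b|\le2np+72n\theta^2$, and $0<\phi(b)\le G$.

The $\m Z_s$ act on different tensor factors. So the eigenvalues of the Hermitian part of $\m Z$ are distributed as a sum of at most $n$ independent centered variables bounded by $6\theta$. The same holds for the anti-Hermitian part, up to a factor $i$. By Hoeffding's lemma, such a sum has $L^j$ norm at most $12\theta\sqrt{nj}$ for $j\ge2$. Thus $\|\m Z\|_j\le24\theta\sqrt{nj}$. For $0\le u\le1$, H\"older's inequality, $j!\ge(j/e)^j$ and~\eqref{eq:small} give
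\[
\|e^{u\m Z}-\id\|_r\le\sum_{j\ge1}\frac{\|\m Z\|_{rj}^j}{j!}\le\sum_{j\ge1}\big(24e\theta\sqrt{nr}\big)^j\le\frac18 .
\]
Now $\phi(\m L)=\phi(b)(\id+\m T)$, where $\m T$ is the average of $e^{u\m Z}-\id$ under the density $e^{ub}/\phi(b)$ on $[0,1]$. Hence $\|\m T\|_r\le1/8$.

\emph{The distortion is harmless.} Put $y=\|\m V\|_2$ and $M=nG\kappa$, so that $\|\m V\|\le M$. By H\"older's inequality,
\[
\|\m T\m V\|_2\le\|\m T\|_r\|\m V\|_{2r/(r-2)}\le\tfrac18\,y^{1-2/r}M^{2/r}.
\]
Let $y_0=2^{-r/2}M$. If $y<y_0$, the right side is at most $y_0/4$. Then~\eqref{eq:ff} gives $\sqrt{f(\m X)}\le\frac54Gy_0<\sqrt\xi$, a contradiction. So $y\ge y_0$, and $\|\m T\m V\|_2\le y/4$. By~\eqref{eq:ff},
\[
f(\m X)\le\tfrac{25}{16}\phi(b)^2y^2,\qquad-f'(\m X;\m Y)\ge\tfrac32\phi(b)y^2 .
\]
Since $\phi(b)\le G$, we obtain $-f'(\m X;\m Y)\ge f(\m X)/(2G)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:layer}]
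Each $g_{s,P,Q}$ is a combination of two inner products involving maps of weight at most $G$. By Lemma~\ref{lm:exch} and Hoeffding's inequality, all estimates succeed with probability $1-\delta$ at the stated cost. Assume that they do. As $\sum_s|\m Y_s-\m X_s|\le n$, each step minimizes $f'(\m X;\cdot)$ within $\xi/(4G)$.

Along a segment in $\m C$, the first two derivatives of the tensor product have norms at most $nG$ and $n^2G$. Since $\|\m A\|_2\le1$, the second derivative of $f$ is at most $6n^2G^2$. By Lemma~\ref{lm:dom}, one step changes $f$ to at most
\[
f-\frac{\eta(f-\xi)}{2G}+\frac{\eta\xi}{4G}+3\eta^2n^2G^2=f-\frac{\eta(f-2\xi)}{2G}.
\]
Initially $f\le4G^2$, so $f\le3\xi$ after $T$ steps. By~\eqref{eq:kappa}, $\|\m X-\m N\|_2\le\kappa\sqrt{3\xi}$.

Fix $s$, and contract every other factor $s'$ with $\m N_{s'}/\|\m N_{s'}\|_2^2$. This contraction has norm at most $(1-p)^{-n}\le G$. It sends $\m N$ to $\m N_s$, and $\m X$ to $a\m X_s$ for some scalar $a$. Hence
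\[
\Delta:=|a\m X_s-\m N_s|\le16G\kappa\sqrt{3\xi}\le\epsilon/7 .
\]
We have $t(\m N_s)=1$ and $|t(a\m X_s)-1|\le\Delta$. It follows that
\[
|\m X_s/t(\m X_s)-\m N_s|\le\frac{\Delta(1+|\m N_s|)}{1-\Delta}\le3\Delta .
\]
Passing to the nearest channel at most doubles this error.
\end{proof}

\subsection{Certifying an Untrusted Device}
\label{sec:cert}
Theorem~\ref{thm:learn} assumes that the device fits the noise model. We now check the learned model without assuming anything about the device. The verifier receives registers that are claimed to be the states after each layer, on input $\ket{0^n}$. In reality they may be in any joint state.

Swap tests would estimate the squared distance between the state after layer $k$ and the model's prediction from layer $k-1$. On entangled registers, however, that estimate can be negative, as antisymmetric states show. We use three copies instead.

\begin{theorem}[Certification without trust]\label{thm:cert}
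Let $\hat{\m M}_1,\dots,\hat{\m M}_d$ be known layers of one- and two-qubit channels, and let $\sigma$ be their output on $\ket{0^n}$. Let $0<\epsilon,\delta\le1/2$, $W\ge\prod_k\|\hat{\m M}_k(I)\|$ and $\nu=\frac1{64}(\epsilon/(2Wd))^4$. Algorithm~\ref{alg:cert} is a constant-depth verifier that uses $O(d\nu^{-3}\log(1/\delta))$ runs, whatever $n$ is.
\begin{enumerate}
\item If runs are independent and $\|\m M_k-\hat{\m M}_k\|_\diamond\le\sqrt\nu$ for all $k$, it accepts with probability at least $1-\delta$.
\item Let the received registers be in any joint state. Fix a pure state $\psi$, and suppose that each output register is measured with the projector onto $\psi$. With probability at least $1-\delta$, either the verifier rejects, or the fraction of outputs that pass is within $\epsilon$ of $\bra\psi\sigma\ket\psi$.
\end{enumerate}
\end{theorem}

The measurement in part~2 only defines the guarantee, and the verifier never performs it.

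The \emph{triple test} acts on registers $A_1,\dots,A_N,B_1,\dots,B_N$. Give the $A$ registers the sign $c_i=1$ and the $B$ registers the sign $c_i=-1$. Choose an ordered triple $(i,j,l)$ of distinct registers uniformly. Measure the cyclic shift $S_{ij}S_{il}$, where $S_{ij}$ exchanges registers $i$ and $j$. If the eigenvalue is $\omega$, the score is $Z=c_jc_l\operatorname{Re}\omega$. The shift is a product of three-qubit shifts, so it can be measured qubit by qubit.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{Certify}{$\hat{\m M}_1,\dots,\hat{\m M}_d$}
\State $N\gets\lceil12/\nu\rceil$; $R\gets\lceil8\nu^{-2}\ln(4/\delta)\rceil$
\For{$R$ rounds}
\State Receive a pool of $N+1$ registers for each layer; pool $0$ consists of copies of $\ket{0^n}$
\State Order each pool uniformly at random
\State Output the last register of pool $d$
\State Choose $k\in\{1,\dots,d\}$ uniformly
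\State $A_i\gets$ register $i$ of pool $k$, for $i\le N$
\State $B_i\gets$ register $i$ of pool $k-1$, after $\hat{\m M}_k$
\State Record the score of the triple test
\EndFor
\State Accept if the average score is at most $\nu$
\EndProcedure
\end{algorithmic}
\caption{\textsc{Certify}. The random choices are secret and made in advance, so only four registers per round are kept.}
\label{alg:cert}
\end{algorithm}

\begin{lemma}[The triple test is sound on entangled inputs]\label{lm:triple}
For any state of the $2N$ registers, let $\alpha$ and $\beta$ be the average marginals of the $A$ and $B$ registers. Then
\[
\|\alpha-\beta\|^4\le16\,\E Z+48/N .
\]
If the state is $\alpha^{\otimes N}\otimes\beta^{\otimes N}$, then $\E Z\le\frac14\|\alpha-\beta\|_{\rm tr}^2+3/N$.
\end{lemma}
\begin{proof}
For the analysis, add a register $0$ in an arbitrary pure state $v$, and put $E=N^{-1}\sum_ic_iS_{0i}$. Then $\langle E\rangle=\bra v(\alpha-\beta)\ket v$, and $\langle E\rangle^4\le\langle E^4\rangle$. Apply the operator Cauchy--Schwarz inequality to the $2N$ terms of $E^2=N^{-1}\sum_ic_iES_{0i}$:
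\[
E^4\preceq\frac2N\sum_iS_{0i}E^2S_{0i}=\frac2{N^3}\sum_{i,j,l}c_jc_l\,S_{0i}S_{0j}S_{0l}S_{0i}.
\]
The right side is $16$ times an average over all triples. For distinct $i,j,l$, the product of exchanges equals $S_{ij}S_{il}$, which does not involve register $0$. The other triples form a fraction at most $3/(2N)$, and each contributes at most $1$ in absolute value. Hence $\langle E^4\rangle\le16(\E Z+3/N)$. Maximizing over $v$ proves the first claim.

For the product state, suppose that the types $A$ or $B$ of the three registers were independent. The mean score would be $\frac18\tr[(\alpha+\beta)(\alpha-\beta)^2]\le\frac14\|\alpha-\beta\|_{\rm tr}^2$. Sampling without replacement changes it by at most $3/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
In part~1, Lemma~\ref{lm:triple} gives $\E Z\le\nu/2$ in every round, and Hoeffding's inequality applies.

For part~2, measurements on different registers commute, so we may measure each output in its own round. Fix a round and condition on all earlier choices and outcomes. Let $z$ be the conditional mean score, and let $\rho_k$ be the average marginal of pool $k$. After the random ordering, every register of pool $k$ has marginal $\rho_k$. Put $\Delta_k=\|\rho_k-\hat{\m M}_k(\rho_{k-1})\|$. By Lemma~\ref{lm:triple},
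\[
\textstyle\frac1d\sum_k\Delta_k^4\le16z+4\nu .
\]
A positive map satisfies $\|\m M(X)\|\le\|\m M(I)\|\,\|X\|$ for Hermitian $X$, and a channel has $\|\m M(I)\|\ge1$. Telescoping gives
\[
\|\rho_d-\sigma\|\le W\textstyle\sum_k\Delta_k\le Wd\,(16z+4\nu)^{1/4}.
\]

By the Azuma--Hoeffding inequality, the following two events both hold with probability at least $1-\delta$. The average of $z$ over the rounds exceeds the average score by at most $\nu$. The passing fraction is within $\epsilon/2$ of the average of $\bra\psi\rho_d\ket\psi$. If the verifier accepts, the average of $z$ is then at most $2\nu$. By concavity, the average of $\|\rho_d-\sigma\|$ is at most $Wd(36\nu)^{1/4}\le\epsilon/2$.
\end{proof}

Together, the two theorems certify fidelity from the specification alone.

\begin{corollary}[Certifying inverse-polynomial fidelity]\label{cor:fid}
Let $d$ and $1/\epsilon$ be at most $\poly(n)$, let $nd\gamma=O(\log n)$, and let $n$ be large. Let $\psi$ be the ideal output of a specified circuit. There is a constant-depth verifier, running in time $\poly(n)\log(1/\delta)$, that either rejects or announces a number $\hat F$ and returns output registers.
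\begin{enumerate}
\item Suppose that runs are independent and each gate equals $(1-\gamma_s)\m U_s+\gamma_s\m F_s$, with an unknown $\gamma_s\le\gamma$ and an unknown channel $\m F_s$ on its qubits. With probability $1-\delta$, the verifier announces $\hat F\ge\prod(1-\gamma_s)$, where the product is over all gates.
\item For every device, the probability that $\hat F$ is announced and less than a fraction $\hat F-\epsilon$ of the outputs pass the projector onto $\psi$ is at most $\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $W=(1+3\gamma)^{nd}=\poly(n)$ and $\epsilon'=\sqrt\nu/(2n)$, with $\nu$ as in Theorem~\ref{thm:cert}. Run Theorem~\ref{thm:learn} with accuracy $\epsilon'$ and $\theta=p=17\gamma$. Its smallness condition holds because $n\gamma^2=O(\log^2n/n)$.

For each gate, find the least $\hat\gamma_s\ge0$ and a channel $\m N'_s$ within $\epsilon'$ of the estimate such that $\m N'_s-(1-\hat\gamma_s)\id$ is completely positive. This is a constant-size convex program. Reject if some $\hat\gamma_s>\gamma$. Otherwise run \textsc{Certify} on fresh registers with the gates $\m N'_s\m U_s$. If it accepts, announce $\hat F=\prod(1-\hat\gamma_s)$.

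Whatever the device does, $\|\m N'_s(I)\|\le1+3\gamma$, so $W$ is a valid bound. Also $\bra\psi\sigma\ket\psi\ge\hat F$. Part~2 of Theorem~\ref{thm:cert} gives the second claim.

An honest gate has $|\m N_s-\id|\le17\gamma$, since every two-qubit channel has $|\cdot|\le16$. So learning succeeds. The true channel is feasible in the convex program, which gives $\hat\gamma_s\le\gamma_s$. Each model layer is within $2n\epsilon'=\sqrt\nu$ of the truth, so \textsc{Certify} accepts. Using failure probability $\delta/2$ in each stage completes the proof.
\end{proof}

\section{Reconstruction Without a Specification}
The specification serves only as a first guess for each layer. There are two other ways to obtain such a guess.

\subsection{A Finer Clock}
Over a short enough interval, the identity is a good guess for any dynamics. In this setting we can also allow crosstalk and an unknown interaction graph.

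Let $\dot{\m A}_t=\m L_t\m A_t$ with $\m A_0=\id$, where $\m L_t=\m H_t+\m D_t$ is a Lindbladian and $\m H_t$ is a Hamiltonian generator. Suppose that each term acts on at most $\ell$ qubits, for a constant $\ell$. For some $h\ge1$, assume
\[
|\m L_t|\le h,\qquad|\m L_t-\m L_{t'}|\le h^2|t-t'| .
\]

\begin{theorem}[Learning at arbitrarily late times]\label{thm:lind}
Suppose that runs can be stopped at any time. Fix $t$, let $\lambda\ge\int_0^t\|\m D_u\|du$, and let $0<\epsilon,\delta\le1/2$. With probability $1-\delta$, a constant-depth verifier finds $\hat{\m L}$ with $|\hat{\m L}-\m L_t|\le\epsilon$, using $\poly(n^\ell,h,1/\epsilon,e^\lambda)\log(1/\delta)$ runs and classical time. Its experiments are nonadaptive. They measure only pairs consisting of one qubit from each of two runs.
\end{theorem}
\begin{proof}
Write $\m L_t=\sum_ax_a\m S_a$, where $a$ ranges over the $m=O(n^\ell)$ Pauli pairs with joint support of size at most $\ell$. Put $\zeta=\epsilon e^{-2\lambda}/(6mh)$ and $\tau=\zeta/h$, and define
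\begin{align*}
\Gamma_{ab}&=\langle\m S_a\m A_t,\m S_b\m A_t\rangle,\\
y_a&=\tau^{-1}\langle\m S_a\m A_t,\m A_{t+\tau}-\m A_t\rangle .
\end{align*}
Since $\m H_u$ is anti-Hermitian, Gr\"onwall's inequality gives $\|\m A_t^{-1}\|\le e^\lambda$. The maps $\m S_a$ are orthonormal, so $\Gamma\succeq e^{-2\lambda}I$. Almost everywhere, $\|\ddot{\m A}_u\|_2\le2h^2$. Hence $|y_a-(\Gamma x)_a|\le h^2\tau=h\zeta$.

Use Lemma~\ref{lm:exch}, with blocks of size one, to estimate each $\Gamma_{ab}$ within $\zeta$ and each $y_a$ within $h\zeta$. Then $\|\hat\Gamma^{-1}\|\le2e^{2\lambda}$. Every entry of $\hat y-\hat\Gamma x$ has modulus at most $3h\zeta$, because $\sum_a|x_a|\le h$. So $\hat x=\hat\Gamma^{-1}\hat y$ has $\ell_1$ error at most $6e^{2\lambda}mh\zeta=\epsilon$.
\end{proof}

A coarser clock suffices for noiseless pulses of bounded strength on a known partition. A slice of duration $\tau$ is then $(O(\tau),0)$-accurate for the identity. So Theorem~\ref{thm:learn} applies when $\tau$ is a small multiple of $1/\sqrt{n\ln(n/\epsilon)}$.

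\subsection{A Trusted Inverse}
Now allow stops between layers only, and let the verifier run deep circuits, as in~\cite{lyjy}.

\begin{corollary}[Unknown noisy gates]\label{cor:inv}
Suppose that the partitions are known and each gate is $(0,p)$-accurate for an unknown unitary. Let $\lambda=O(\log n)$, let $d$ and $1/\epsilon$ be at most $\poly(n)$, and let $n$ be large. A verifier with a noiseless quantum computer learns every gate to diamond distance $\epsilon$, with probability $1-\delta$, in time $\poly(n)\log(1/\delta)$.
\end{corollary}
\begin{proof}
Let $\epsilon'\le\min(\epsilon,1/(nd))$ be a sufficiently small inverse polynomial. Suppose that all gates before layer $k$ are known within $\epsilon'$, and let $\hat{\m A}$ be the estimated prefix. Each estimated gate is within $O(p+\epsilon')$ of a unitary, which we can compute. Its inverse therefore has weight $1+O(p+\epsilon')$.

Consequently $\hat{\m A}^{-1}$ is a combination of maps $Z\mapsto EZF$, with $E,F$ known circuits, whose coefficients have $\ell_1$ norm $e^{O(\lambda+1)}=\poly(n)$. Sampling a term and applying it in front of the device by a Hadamard test gives access to expectation values of $\m A_k\hat{\m A}^{-1}$. This is probabilistic error cancellation~\cite{pec}. Moreover,
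\[
\|\m A_k\hat{\m A}^{-1}-\m M_k\|_\diamond\le nd\epsilon'\,\|\hat{\m A}^{-1}\|_\diamond\le1/n .
\]
Two-qubit tomography now gives each gate of layer $k$ within $O(1/n)$. Take a nearby unitary as its specification. The gate is $(O(p+1/n),2p)$-accurate for it, and $p=O(\log n/n)$. Lemma~\ref{lm:layer} restores the accuracy $\epsilon'$, and the induction continues.
\end{proof}

\section{Lower Bounds}
Our protocol uses limited noise, pairs of runs and a good first guess. The next theorem shows the sense in which each is needed. It is proved in the Appendix.

Part~3 assumes that LWE with binary secrets is hard, in the following form. For every constant $C$, there are a power of two $q$ with $r^C\le q\le\poly(r)$ and an error distribution on integers of modulus at most $q/r^C$ for which the following task is infeasible in quantum polynomial time. Given polynomially many samples $(a,\langle a,x\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^r$, recover a uniform $x\in\{0,1\}^r$ with constant probability. This follows from standard LWE with polynomial modulus~\cite{blprs}.

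\begin{theorem}[Limits of verification]\label{thm:lower}
Consider algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
\item Let $n\ge2$, $0<p\le1/2$ and $d\ge40(2\lceil\log_2n\rceil+1)$. For some specification, every quantum algorithm that learns all gates of each $(0,p)$-accurate device to diamond distance $p/3$ needs $\Omega(e^{\lambda/6})$ runs. It may use all prefixes coherently.
\end{enumerate}
In the next two parts, the algorithm has access only to $\m A$ and $\m N\m A$, and must work for every unitary channel $\m A$.
\begin{enumerate}\setcounter{enumi}{1}
\item An algorithm that keeps no quantum memory between runs needs $\Omega(2^{n/3})$ runs to distinguish $\m N=\id$ from any other fixed unitary layer.
\item Let $\alpha>0$. Under LWE, no polynomial-time quantum algorithm learns, to diamond distance $1/n$ per gate, every layer $\m N$ of one-qubit rotations by angles at most $n^{-1/2+\alpha}$.
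\end{enumerate}
\end{theorem}

In the setting of part~3, Lemma~\ref{lm:layer} succeeds for angles up to a small multiple of $1/\sqrt{n\log n}$. The exponent $1/2$ is therefore sharp, both for the miscalibration and for the clock resolution.

\section{Discussions \& Related Work}
The interruptible model is due to~\cite{lyjy}. For noiseless finite gate sets, their algorithm needs only $O(\log n)$ runs per layer. Ours needs polynomially many, and we have not optimized the degree or run experiments. In exchange it handles noise and continuous gates, and the verifier never composes two layers.

Some restrictions remain. The verifier's few-qubit measurements, which incorporate the gates of one layer, are trusted. Theorem~\ref{thm:learn} excludes crosstalk, although Theorem~\ref{thm:lind} allows it. The certificate bounds fidelity, and a small fidelity does not bound the total variation distance of the samples. Parts~2 and~3 of Theorem~\ref{thm:lower} do not cover verifiers that exploit earlier stops. We do not know whether a constant-depth verifier can use such stops to learn unknown gates without a finer clock.

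Comparing consecutive stages of a computation is an old idea. Kitaev and Watrous~\cite{kw} and Rosgen~\cite{rosgen} parallelize computations by swap tests between pure snapshots. Magniez, Mayers, Mosca and Ollivier~\cite{mmmo} self-test circuits by running consecutive prefixes on two halves of EPR pairs. Their test is device independent, but needs real gates and a nearly ideal device. We allow complex gates, learn the noise, and accept devices whose fidelity is polynomially small.

Several benchmarks avoid classical simulation by making assumptions on the noise. These include accreditation~\cite{accred}, mirror circuits~\cite{mirror} and doped Clifford circuits~\cite{martiel}. The closest is Bell sampling~\cite{bell}, which estimates fidelity from the purity of the final state under Pauli noise. Purity cannot reveal a wrong unitary gate, whereas comparing different stops does. Measurement-based~\cite{ringbauer} and cryptographic~\cite{mahadev} protocols are sound against arbitrary devices, but they replace the circuit by a different computation. Our device runs only prefixes of its own circuit.

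Efficient circuit learning without interruptions is known for shallow circuits~\cite{shallow,ahs}. Gate set tomography~\cite{gst} characterizes gates on a few qubits. Recent algorithms learn time-independent Lindbladians~\cite{ltw}, and time-independent Hamiltonians from long evolutions~\cite{long}. For time-dependent dynamics, Stilck Fran\c{c}a, M\"obus, Rouz\'e and Werner~\cite{sf} obtain a sample cost logarithmic in $n$ with one-qubit operations. They assume a constant total time, a known geometry and weak on-site dephasing. Theorem~\ref{thm:lind} needs none of these, at the price of two runs per experiment, a cost polynomial in $n$, and the factor $e^{O(\lambda)}$.

Our proofs borrow several tools. Estimating traces of products by cyclic shifts is due to Ekert et al.~\cite{ekert}. The regression in Theorem~\ref{thm:lind} has the form of McLachlan's variational principle for mixed states~\cite{yuan}. Lemma~\ref{lm:dom} resembles the tangential cone condition for nonlinear inverse problems~\cite{hns}. The probe register in Lemma~\ref{lm:triple} comes from density matrix exponentiation~\cite{lmr}. The LWE reduction uses path recording~\cite{mh} and extends the binary decomposition of samples in~\cite{blmr}.

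\section{Appendix}
We prove the three parts of Theorem~\ref{thm:lower}.

\subsection{Noise}
For $P\in\{I,X,Y,Z\}$, let $C_P$ apply $P$ to qubit $1$ if qubits $2,\dots,n$ have odd parity. With CNOT trees, $C_P$ has depth at most $2\lceil\log_2n\rceil+1$. It satisfies $C_P^2=I$ and $C_PX_jC_P=X_jP_1$ for $j\ge2$.

For each $P$ in turn, the circuit applies $C_P$, then $T$ idle layers, then $C_P$ again. It ends with one more idle layer. The bound on $d$ allows $T\ge d/6$, and we pad at the start with noiseless idle layers.

In each of the $4T$ layers, each qubit $j\ge2$ suffers a Poisson number of $X$ errors, with mean $p/2$. The flip probability is at most $p/2$, so these gates are $(0,p)$-accurate. An error in the stretch labeled $P$ reaches the output as $X_jP_1$. The total number of errors is Poisson with mean $2(n-1)pT\ge\lambda/6$. Given this number, the labels $(j,P)$ are independent and uniform. If there is at least one error, the Pauli on qubit $1$ is therefore uniform and independent of the rest. That qubit is then completely depolarized.

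Compare two devices. In one, the last gate on qubit $1$ is the identity. In the other, it is a bit flip with probability $p/2$. These gates are at diamond distance $p$, so the algorithm must distinguish the devices. Both gates are unital. Hence the two channels $\m A_d$ are within $2e^{-\lambda/6}$ in diamond norm, and all shorter prefixes agree. A hybrid argument gives the bound.

\subsection{One Run at a Time}
Chen, Cotler, Huang and Li~\cite[Theorem~7.9]{cchl} prove the following. Without quantum memory, distinguishing a Haar-random unitary channel from the completely depolarizing channel takes $\Omega(2^{n/3})$ uses, even with ancillas and adaptivity.

Reduce the error of our supposed algorithm to $1/100$ by repetition. Given an unknown channel $\m A$, run it once on $(\m A,\m A)$ and once on $(\m A,\m N\m A)$. Answer ``unitary'' if it identifies both cases correctly. For a unitary $\m A$, this happens with probability at least $0.98$. For the depolarizing channel $\m N\m A=\m A$, so the two answers are independent and identically distributed, and the probability is at most $1/4$. The cited bound applies.

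\subsection{Learning With Errors}
\emph{The layer.} Assume $\alpha<1/2$, and let $K$ be the least power of two with $K\ge r^{1/\alpha}$. We choose $C\ge1/\alpha+1$ below, so $K$ divides $q$.

For each coordinate $b\le r$, take a group of qubits with integer weights $w_j$. It has $rK^2$ qubits of weight $q/K$, and one qubit of each weight $1,2,4,\dots,q/(2K)$. For large $r$, the total number of qubits satisfies $K^2\le n\le2r^2K^2$. For $y\in\{0,1\}^n$, let $a_b(y)=\sum_jw_jy_j\bmod q$, with the sum over group $b$. Given the secret $x$, define
\[
U\ket y=e^{2\pi i\langle a(y),x\rangle/q}\ket y .
\]
This is a layer of rotations by the angles $2\pi x_bw_j/q\le2\pi/K$. Since $n^{1/2-\alpha}\le\sqrt2K/r$, the angles are at most $n^{-1/2+\alpha}$ for large $r$. Learning the gates within $1/n$ distinguishes the angle $2\pi/K$ from $0$, and so reveals $x$.

Suppose that an algorithm does this with exactly $t\le\poly(n)$ runs. Choose $C$ so that $t=o(r^C)$. This is possible because our bound on $n$ does not depend on $C$.

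\emph{The samples.} The Hamming weight of $rK^2$ random bits is within $Ke^{-r}$ of uniform modulo $K$. Indeed, each nontrivial Fourier coefficient has modulus at most $\cos(\pi/K)^{rK^2}\le e^{-r}$. So $a(y)$ is exponentially close to uniform when $y$ is uniform.

Given LWE samples $(a^{(i)},z_i)$ for $i\le t$, draw $y^{(i)}$ uniformly subject to $a(y^{(i)})=a^{(i)}$. The bits of small weight are determined, and the others are found by rejection sampling. Up to exponentially small error, $Y=\{y^{(1)},\dots,y^{(t)}\}$ is a uniform set of $t$ distinct strings, independent of $x$. The phase of $U$ at $y^{(i)}$ is within $2\pi r^{-C}$ of $e^{2\pi iz_i/q}$.

\emph{The earlier layers.} Let $\m A$ be Haar random. Ma and Huang~\cite{mh} show that $t$ forward queries to it can be replaced, up to trace distance $O(t^2/2^n)$, by the map
\[
\ket v\ket R\mapsto\frac1{\sqrt{2^n-|R|}}\sum_{y\notin Y(R)}\ket y\ket{R\cup\{(v,y)\}}.
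\]
Here the record $R$ starts empty and is hidden from the algorithm, and $Y(R)$ is its set of second coordinates.

Measuring $Y(R)$ at the end does not affect the algorithm. Consider the branch $Y(R)=Y$. Up to a factor independent of $Y$, it is the state obtained by restricting every sum to $y\in Y$ and normalizing by $1/\sqrt{t-|R|}$. The restricted map is an isometry, so the outcome $Y$ is uniform. We may therefore use the restricted map with our own set $Y$.

The restricted map is efficient. Store $R$ as a table with $t$ slots. Create the uniform superposition over empty slots $i$, move $v$ into slot $i$, write $y^{(i)}$, and erase $i$ using $y^{(i)}$. To answer a query to $\m N\m A$, also apply the phase $e^{2\pi iz_i/q}$.

The total simulation error is $2\pi tr^{-C}+o(1)=o(1)$. So we recover $x$ with probability $2/3-o(1)$ in polynomial time, contradicting the assumption.\hfill$\square$

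\end{document}
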